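\documentclass[conference,10pt]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\operatorname{TV}}
\numberwithin{equation}{section}

\begin{document}

\title{The Distance from $(\eps,\delta)$-Differentially Private Mechanisms to Pure Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Approximate differential privacy says that the output distributions of two neighboring inputs can be smoothed into a pair with bounded likelihood ratio. The smoothing depends on the pair. Known ways to remove it need a lower bound on the output probabilities, a bound on the output space, or a single record per mechanism. We ask what it costs to smooth a whole mechanism at once, whatever the size of its alphabets. We show that the largest total variation distance from an $(\eps,\delta)$-private mechanism on $n$ records to the nearest $(\eps,0)$-private mechanism is $\min\{1,n^{-1/4}(1+e^{\eps/2})^n\sqrt\delta\}$, up to factors that depend only on $\eps$. The distance is therefore small only if $\delta$ is exponentially smaller than group privacy suggests. When the pure mechanism may use a larger parameter $\eps'$, we determine the required decay rate of $\delta$ up to a universal factor, and exactly for $\eps'\ge 2\log(1+e^{\eps/2})$.
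\end{abstract}

\section{Introduction}

Differential privacy (DP) limits what a released statistic reveals about any one record~\cite{DMNS06,DR14}. Its pure form bounds likelihood ratios by $e^\eps$, and its approximate form allows an additive slack $\delta$ (Definition~\ref{def:DP}). Local differential privacy (LDP) is the case of one record.

Information contraction is best understood for pure mechanisms~\cite{KOV16,ZA23}. To treat $\delta>0$, Nuradha, George, and Hirche~\cite{NGH26} express privacy through the smooth max-divergence and then remove the smoothing by the inequality
\begin{equation}\label{eq:floor}
D_{\max}(P\Vert Q)\le\log\!\big(e^{D^\delta_{\max}(P\Vert Q)}+\delta/\lambda\big),
\end{equation}
where $\lambda=\min_yQ(y)$~\cite[Corollary~2]{NGH26}. Their $f$-divergence bound inherits the floor $\lambda$, which, as they point out, some mechanisms lack. This suggests keeping the smoothing but making it independent of the pair. \emph{With no floor, how small must $\delta$ be for one small change of the mechanism to bound all of its likelihood ratios at once?} After such a change, every result for $\delta=0$ applies.

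The known answers are of two kinds. The first creates a floor by adding noise. Mixing with the uniform distribution works when $\delta$ is small compared with the inverse of the number of outputs~\cite[Lemma~3.2]{HC22}; see~\cite{CHU26} for binary outputs. On a bounded subset of $\mathbb R^d$, the method of~\cite{LWMW25} takes $\log(1/\delta)$ of order at least $d$. The second kind is specific to LDP, where approximate mechanisms can be simulated by pure ones with a constant multiple of $\eps$~\cite{BNS18,CSUZZ19}. In particular, the conversion in~\cite{FMT21} gives parameter $2\eps$ at total variation (TV) distance $\delta$. For $n$ records, private histograms and packing arguments show that an alphabet-free answer needs $\delta\lesssim e^{-n\eps}$~\cite{HT10,Vad17}. We know of no earlier matching sufficient condition.

In this work, we answer the question for every $n$ and show that $e^{-n\eps}$ is not the threshold. In Section~\ref{sec:same}, we prove that the worst-case distance to pure privacy with the same $\eps$ is
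\begin{equation}\label{eq:main}
\Theta_\eps\Big(\min\big\{1,\;n^{-1/4}(1+e^{\eps/2})^n\sqrt\delta\big\}\Big)
\end{equation}
(Theorem~\ref{thm:main}). Thus $\delta$ must decay exponentially in $n$ at the rate
\[
\eps^\star\coloneqq2\log(1+e^{\eps/2}),
\]
which exceeds $\log4$ however small $\eps$ is. In Section~\ref{sec:larger}, we allow a parameter $\eps'>\eps$ and show that the required rate is of order $\eps/\min\{1,\eps'\}$. It equals the packing rate $\eps$ once $\eps'\ge\eps^\star$ (Theorem~\ref{thm:rate}). The upper bounds clip the mechanism at conditional quantiles. The lower bounds use datasets in which exponentially many groups of records each share a label.

\section{Preliminaries and Notation}

Alphabets are finite but arbitrarily large, logarithms are natural, and $[n]=\{1,\dots,n\}$. Throughout, $\eps'\ge\eps>0$, $\delta\in(0,1]$ unless it is set to zero, and
\[
\gamma\coloneqq e^\eps,\qquad\theta\coloneqq1-e^{-\eps}.
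\]
For $x,x'\in\cX^n$, $d(x,x')$ is the Hamming distance, and $x,x'$ are neighbors if it equals one. For $S\subseteq[n]$, $x_{S^c}$ denotes the records outside $S$. A mechanism $A$ assigns to each $x\in\cX^n$ a distribution $A_x$ on $\cY$. For $g:\cY\to[0,\infty)$ we write $|g|=\sum_yg(y)$. Inequalities, maxima, and minima of such functions are pointwise.

The hockey-stick divergence is $E_\gamma(P\Vert Q)=\sum_y(P(y)-\gamma Q(y))_+$, and $\TV=E_1$. We use the same formula for unnormalized $P$ and $Q$.

\begin{definition}[Differential Privacy]\label{def:DP}
A mechanism $A$ is $(\eps,\delta)$-DP if $E_{e^\eps}(A_x\Vert A_{x'})\le\delta$ for all neighbors $x,x'$. It is $\eps$-DP, or pure, if this holds with $\delta=0$.
\end{definition}

The condition is equivalent to $D_{\max}^\delta(A_x\Vert A_{x'})\le\eps$, and for $n=1$ it is $(\eps,\delta)$-LDP.

\begin{definition}[Distance to Pure Privacy]
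Let
\[
\Delta_n(\eps,\delta;\eps')\coloneqq\sup_A\,\min_B\,\max_{x\in\cX^n}\TV(A_x,B_x),
\]
where $A$ ranges over $(\eps,\delta)$-DP mechanisms on $n$ records with any alphabets, and $B$ over $\eps'$-DP mechanisms with the alphabets of $A$. The required decay rate of $\delta$ is
\[
R(\eps,\eps')\coloneqq\inf\big\{r>0:\lim_{n\to\infty}\Delta_n(\eps,e^{-rn};\eps')=0\big\}.
\]
\end{definition}

By the minimax theorem, $\Delta_n$ is also the largest advantage that an $(\eps,\delta)$-DP mechanism can have over the best $\eps'$-DP mechanism in a Bayesian decision problem with payoffs in $[0,1]$.

\subsection{Previous results}

Group privacy~\cite{Vad17} states that if $A$ is $(\eps,\delta)$-DP and $d(x,x')\le s$, then
\begin{equation}\label{eq:group}
E_{\gamma^s}(A_x\Vert A_{x'})\le\delta_s\coloneqq\delta\,\frac{\gamma^s-1}{\gamma-1}\le\frac{\delta\gamma^{s-1}}\theta.
\end{equation}
The LYM inequality~\cite{Lub66} states that if $\cM$ is a family of subsets of $[n]$, none of which contains another, then
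\begin{equation}\label{eq:LYM}
\sum_{S\in\cM}\binom n{|S|}^{-1}\le1.
\end{equation}
We also use the elementary inequality
\begin{equation}\label{eq:super}
\textstyle\sum_j(\gamma^{\nu_j}-1)\le\gamma^{\sum_j\nu_j}-1\qquad(\nu_j\ge0).
\end{equation}
Dividing a family of weights by their totals can increase $\eps$. We instead place the missing mass on one symbol.

\begin{lemma}[Normalization]\label{lem:norm}
Let $g_x:\cY\to[0,\infty)$ satisfy $l\le|g_x|\le u$ for all $x$, and $E_\gamma(g_x\Vert g_{x'})\le\delta$ for all neighbors, where $\delta\ge0$. Fix $y_0\in\cY$ and $Z\ge\max\{1,u+\frac{u-l}{\gamma-1}\}$. Then $\big(g_x+(Z-|g_x|)\mathbf 1_{y_0}\big)/Z$ is an $(\eps,\delta)$-DP mechanism.
\end{lemma}
\begin{proof}
We have $0\le Z-|g_x|\le Z-l\le\gamma(Z-u)\le\gamma(Z-|g_{x'}|)$. So the added mass does not increase $E_\gamma$, and neither does division by $Z\ge1$.
\end{proof}

\section{Distance to Pure Privacy with the Same $\eps$}\label{sec:same}

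In this section, we bound $\Delta_n(\eps,\delta;\eps)$ from both sides in terms of
\[
\Lambda_n\coloneqq\sum_{s=1}^n\binom ns^2\gamma^{s-1},\qquad\Phi\coloneqq\sqrt{\delta\Lambda_n/\theta}.
\]
We begin with two lemmas. The first reduces the problem to enclosing $A$ between two functions, which may depend on a prior.

\begin{lemma}[Enclosure]\label{lem:enclose}
Let $A$ be a mechanism and $\eta_-,\eta_+\ge0$. Suppose that for every random dataset $X$ with full support on $\cX^n$ there are functions $0\le L_x\le A_x\le U_x\le1$ with
\begin{equation}\label{eq:enclose}
L_x\le e^{\eps'd(x,x')}U_{x'},\qquad|L_x|\ge1-\eta_-
\end{equation}
for all $x,x'$, and with $\EE|U_X|\le1+\eta_+$. Then some $\eps'$-DP mechanism $B$ satisfies
\[
\max_x\TV(A_x,B_x)\le\frac{\eta_-+\eta_+}{1-e^{-\eps'}}.
\]
\end{lemma}
\begin{proof}
The pairs $(L,U)$ with $0\le L\le A\le U\le1$ that satisfy~\eqref{eq:enclose} form a compact convex set. The quantity $\EE|U_X|$ is bilinear in $U$ and the law of $X$, and laws with full support are dense. By the minimax theorem, one such pair has $|U_x|\le1+\eta_+$ for all $x$.

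Following McShane's extension~\cite{McS34}, which was used for privacy in~\cite{BCSZ18}, let $g_x=\max_{x'}e^{-\eps'd(x,x')}L_{x'}$. Then $L_x\le g_x\le U_x$, and $g_x\le e^{\eps'}g_{x'}$ for neighbors. Apply Lemma~\ref{lem:norm} with parameters $(\eps',0)$ and
\[
Z=1+\eta_++\frac{\eta_-+\eta_+}{e^{\eps'}-1}.
\]
The resulting $B$ is $\eps'$-DP. Both $A_x$ and $B_x$ are at least $L_x/Z$, so $\TV(A_x,B_x)\le1-|L_x|/Z\le Z-1+\eta_-$. This is the claimed bound.
\end{proof}

The second lemma supplies a substitute for the floor in~\eqref{eq:floor}.

\begin{lemma}[Quantile Floor]\label{lem:quantile}
Let $A$ be $(\eps,\delta)$-DP, let $X$ have full support, and let $S\subseteq[n]$, $s=|S|$, and $\beta\in(0,1)$. There is a function $m_S(x,y)\in[0,1]$, depending on $x$ only through $x_{S^c}$, such that for all $x$ and $y$
\begin{align}
&\PP\big[A_X(y)<m_S(x,y)\,\big|\,X_{S^c}=x_{S^c}\big]\le\beta,\label{eq:q1}\\
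&\textstyle\sum_y\big(A_x(y)-\gamma^sm_S(x,y)\big)_+\le\delta_s/\beta,\label{eq:q2}\\
&\textstyle\sum_ym_S(x,y)\le1/(1-\beta).\label{eq:q3}
\end{align}
\end{lemma}
\begin{proof}
Condition throughout on $X_{S^c}=x_{S^c}$. Let $m=m_S(x,y)$ be the least number with $\PP[A_X(y)\le m]\ge\beta$. Minimality gives~\eqref{eq:q1}. Next,
\[
\beta\,\big(A_x(y)-\gamma^sm\big)_+\le\EE\big(A_x(y)-\gamma^sA_X(y)\big)_+.
\]
Since $d(x,X)\le s$, summing over $y$ and using~\eqref{eq:group} gives~\eqref{eq:q2}. Finally, \eqref{eq:q1} implies $(1-\beta)m\le\EE A_X(y)$, and summing over $y$ gives~\eqref{eq:q3}.
\end{proof}

We now clip $A$ at the floors of all subsets at once. A union bound over the subsets would lose a factor $n^{1/4}$, which the LYM inequality saves.

\begin{proposition}[Upper Bound]\label{prop:upper}
$\Delta_n(\eps,\delta;\eps)\le3\Phi/\theta$.
\end{proposition}
\begin{proof}
We may assume $\Phi\le1$. Fix $A$ and $X$, and set $\beta=\Phi/(1+\Phi)$. For each nonempty $S$, take $m_S$ from Lemma~\ref{lem:quantile} at level $\beta_S=\beta/\binom n{|S|}$. Define
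\begin{align*}
L_x(y)&=\min\big\{A_x(y),\,\min_S\gamma^{|S|}m_S(x,y)\big\},\\
U_x(y)&=\max\big\{A_x(y),\,\max_Sm_S(x,y)\big\}.
\end{align*}
If $x\ne x'$ differ exactly on $S$, then $m_S(x,\cdot)=m_S(x',\cdot)$, and so $L_x\le\gamma^{|S|}U_{x'}$. By~\eqref{eq:q2} and~\eqref{eq:group},
\[
1-|L_x|\le\frac1\beta\sum_{s=1}^n\binom ns^2\delta_s\le\frac{\Phi^2}\beta\le2\Phi.
\]

To bound $\EE|U_X|$, fix $y$ and $v\ge0$. Among the sets $S$ with $m_S(X,y)>v$, let $\cM$ consist of those that are maximal under inclusion. The event $\{S\in\cM\}$ involves only the functions $m_T$ with $T\supseteq S$, so it is determined by $X_{S^c}$. By~\eqref{eq:q1} and then~\eqref{eq:LYM},
\begin{align*}
&\PP[A_X(y)\le v<U_X(y)]\\
&\quad\le\sum_S\PP[S\in\cM,\ A_X(y)<m_S(X,y)]\\
&\quad\le\beta\,\EE\sum_{S\in\cM}\binom n{|S|}^{-1}\\
&\quad\le\beta\,\PP[\cM\ne\emptyset]\le\beta\,\PP[v<U_X(y)].
\end{align*}
Integrating over $v$ and summing over $y$ gives $\EE|U_X|-1\le\beta\,\EE|U_X|$, that is, $\EE|U_X|\le1+\Phi$. Lemma~\ref{lem:enclose} with $\eta_-=2\Phi$ and $\eta_+=\Phi$ completes the proof.
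\end{proof}

For the lower bounds we use the layout of replicated secret sharing~\cite{ISN87}. Let $(S_a)_{a\in\cI}$ be a finite list of nonempty subsets of $[n]$, and let $\cX=[N]^{\cI}$. A dataset $x$ then has entries $x_{i,a}$. For a label vector $b\in[N]^{\cI}$, the \emph{codeword} $x(b)$ has $x(b)_{i,a}=b_a$ if $i\in S_a$, and $x(b)_{i,a}=1$ otherwise. Hence
\begin{equation}\label{eq:code}
\{i:x(b)_i\ne x(b')_i\}=\bigcup_{a:\,b_a\ne b'_a}S_a.
\end{equation}
For any dataset $x$, let $\nu_x(a,z)$ be the number of $i\in S_a$ with $x_{i,a}=z$. Note that $\sum_z\nu_x(a,z)=|S_a|$.

In the next mechanism, each codeword takes part in a rare violation of pure privacy for every subset of records. A pair of neighbors, however, is exposed to only one of these subsets.

\begin{proposition}[Lower Bound]\label{prop:lower}
$\Delta_n(\eps,\delta;\eps)\ge\frac\theta6\min\{\frac\theta4,\Phi\}$.
\end{proposition}
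\begin{proof}
\emph{Construction.} Use the list of all nonempty $S\subseteq[n]$, each indexed by itself. Let $\alpha=\min\{\theta/4,\Phi\}$, and for $s\in[n]$ let
\[
w_s=\binom ns^2\frac{\gamma^{s-1}}{\Lambda_n},\quad q_s=\alpha\binom ns^{-1},\quad p_s=\gamma^{-s}q_s.
\]
Let $\mu$ be the law of $y=(s,\xi)$ drawn as follows. First draw $s$ with probability $w_s$. Then, for every $S$ of size $s$ and every $z\in[N]$, independently let $\xi_S(z)$ be $+$ with probability $p_s$, $-$ with probability $q_s$, and $0$ otherwise.

Given $y$, the \emph{marks} of $b$ are the symbols $\xi_S(b_S)$ with $|S|=s$. Call $b$ and $x(b)$ \emph{high} if one mark is $+$ and all others are $0$. Call them \emph{low} if one mark is $-$ and all others are $0$. Set
\begin{align*}
H_x(y)&=\max\big\{1,\ \max_{b\text{ high}}\gamma^{s-d(x,x(b))}\big\},\\
g_x(y)&=\begin{cases}\mu(y)/\gamma,&x\text{ is a low codeword},\\\mu(y)H_x(y),&\text{otherwise}.\end{cases}
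\end{align*}

\emph{Privacy.} Let $x,x'$ differ only in record $i$. Let $J$ be the union of the sets $T$ with $x_{i,T}\ne x'_{i,T}$; it does not depend on $y$. Suppose that $g_x(y)>\gamma g_{x'}(y)$. Since $g_x\le\mu H_x\le\gamma\mu H_{x'}$, the dataset $x'$ must be a low codeword $x(b)$, and $H_x(y)>1$. So there is a high $b'$ with $d(x,x(b'))\le s-1$, and hence $d(x(b),x(b'))\le s$.

As $b$ is low and $b'$ is high, $b_S\ne b'_S$ for some $S$ of size $s$. By~\eqref{eq:code}, every $T$ with $b_T\ne b'_T$ lies in $S$. All other marks of $b$ and $b'$ therefore agree, which forces $\xi_S(b_S)=-$ and $\xi_S(b'_S)=+$. Moreover, $x'$ differs from $x(b')$ exactly on $S$, and $x$ is strictly closer to $x(b')$. Hence $i\in S$ and $x_i=x(b')_i$, and it follows that $J=S$. We have shown that
\[
s=|J|,\qquad\xi_J(x_{i,J})=+,\qquad\xi_J(x'_{i,J})=-.
\]
This event has $\mu$-probability at most $w_sp_sq_s$ with $s=|J|$. Every high codeword is at distance at least $s$ from the low codeword $x'$, so $H_x(y)\le\gamma$. Consequently,
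\[
E_\gamma(g_x\Vert g_{x'})\le(\gamma-1)w_sp_sq_s=\alpha^2\theta/\Lambda_n\le\delta.
\]

\emph{Normalization.} Given $s$, a fixed codeword is low with probability at most $\binom nsq_s=\alpha$. Thus $|g_x|\ge1-\alpha$ for all $x$. If $b$ is high with $\xi_S(b_S)=+$, then $s-d(x,x(b))\le\nu_x(S,b_S)$. Given $s$, \eqref{eq:super} therefore bounds the mean of $H_x-1$ by
\[
\sum_{|S|=s}\sum_zp_s\big(\gamma^{\nu_x(S,z)}-1\big)\le\binom nsp_s\gamma^s=\alpha.
\]
So $|g_x|\le1+\alpha$. Since $1+\alpha+\frac{2\alpha}{\gamma-1}\le1+\frac{2\alpha}\theta\le\frac32$, Lemma~\ref{lem:norm} applies with $Z=3/2$ and a new symbol $y_0$. It gives an $(\eps,\delta)$-DP mechanism with $A_x(y)=g_x(y)/Z$ for $y\ne y_0$.

\emph{Distance.} Let $B$ be $\eps$-DP. Fix $y=(s,\xi)$, a set $S$ of size $s$, and labels $(b_T)_{T\ne S}$ whose marks are all $0$. Varying $b_S$ gives a \emph{line} of $N$ codewords at mutual distance $s$. Of these, $N_+$ are high and $N_-$ are low, where $N_\pm=|\{z:\xi_S(z)=\pm\}|$.

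Write the minimum of $B_x(y)$ on the line as $v\mu(y)/Z$. The maximum is at most $\gamma^s$ times as large. The sum of $|A_x(y)-B_x(y)|$ over the high and low codewords of the line is thus at least
\begin{multline*}
\frac{\mu(y)}Z\big[\gamma^sN_+(1-v)_++N_-(v-\gamma^{-1})_+\big]\\
\ge\frac{\mu(y)\theta}Z\min\{\gamma^sN_+,N_-\}.
\end{multline*}
For a given $y$, each high or low codeword lies on exactly one such line. Given $s$, the marks other than that of $S$ are independent of $\xi_S$, and they all vanish with probability at least $1-2\alpha\ge1/2$. Summing over $y$ and averaging over $b$, we obtain
\begin{multline*}
2\max_x\TV(A_x,B_x)\\
\ge\frac\theta{2Z}\sum_{s=1}^nw_s\binom ns\,\EE\Big[\frac{\min\{\gamma^sN_+,N_-\}}N\,\Big|\,s\Big].
\end{multline*}
As $N\to\infty$, the expectation tends to $q_s$ by the law of large numbers. The right side then tends to $\theta\alpha/3$, which proves the claim.
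\end{proof}

\begin{theorem}[Distance to Pure Privacy]\label{thm:main}
For all $n\ge1$, $\eps>0$, and $\delta\in(0,1]$,
\[
\frac\theta6\min\Big\{\frac\theta4,\Phi\Big\}\le\Delta_n(\eps,\delta;\eps)\le\min\Big\{1,\frac{3\Phi}\theta\Big\}.
\]
In particular, $\Delta_n(\eps,\delta;\eps)$ has the order~\eqref{eq:main} uniformly in $n$ and $\delta$, and $R(\eps,\eps)=\eps^\star$.
\end{theorem}
\begin{proof}
The inequalities are Propositions~\ref{prop:upper} and~\ref{prop:lower}. Also,
\[
1+\gamma\Lambda_n=(1+\sqrt\gamma)^{2n}\,\PP[K=K'],
\]
where $K,K'$ are independent binomial variables with parameters $n$ and $\sqrt\gamma/(1+\sqrt\gamma)$. This probability is $\Theta_\eps(n^{-1/2})$ by the local central limit theorem.
\end{proof}

\begin{remark}[Comparison with a Floor]
Mixing $A$ with the uniform distribution with weight $\eta$ gives $\lambda\ge\eta/|\cY|$ in~\eqref{eq:floor}. This recovers the folklore parameter $\log(e^\eps+\delta|\cY|/\eta)$ at distance $\eta$~\cite{HC22}. That bound is preferable for small output alphabets. Theorem~\ref{thm:main} replaces $|\cY|$ by $\Lambda_n$ in the condition on $\delta$, and no quantity of smaller order works for all alphabets. Our $B$ is constructed from the full description of $A$ and need not be a post-processing of it.
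\end{remark}

\begin{remark}[Local Mechanisms]
Suppose that $n$ users independently apply $(\eps,\delta)$-LDP mechanisms. Replacing each of them separately puts the joint release within distance $n\Delta_1(\eps,\delta;\eps)=O_\eps(n\sqrt\delta)$ of a pure one. The exponential factor in~\eqref{eq:main} is thus caused by processing records jointly.
\end{remark}

\section{Bounds for a Larger Privacy Parameter}\label{sec:larger}

In this section, we study how much a larger parameter $\eps'>\eps$ relaxes the requirement on $\delta$. We write
\[
c\coloneqq\eps'/\eps,\qquad\psi(u)\coloneqq(u-1)^{u-1}/u^u\quad(u>1),
\]
and note that $1/(eu)\le\psi(u)\le1/u$.

The slack in $\eps'$ lets one floor $m_T$ serve many subsets of $T$. It then suffices to use the sets of a covering design. Such designs were used for private black-box estimation in~\cite{SS25}.

\begin{proposition}\label{prop:upper2}
Let $\kappa=\min\{c,1/\theta\}$ and $\rho=\gamma^\kappa\psi(\kappa)$. Then
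\[
R(\eps,\eps')\le\max\big\{\eps,\log(1+\rho),2\log(1+\rho e^{-\eps'/2})\big\}.
\]
\end{proposition}
\begin{proof}
For $s\in[n]$, let $t=t(s)=\min\{n,\lfloor\kappa s\rfloor\}\ge s$, and let
\[
M_s=\binom ns\Big/\binom ts,\qquad\tau_s=\gamma^te^{-\eps's}\le1.
\]
A uniformly random $t$-set contains a given $s$-set with probability $1/M_s$. If we draw $\lfloor M_s\log\binom ns\rfloor+1\le nM_s$ of them, the expected number of uncovered $s$-sets is less than one. So some family $\cT_s$ of at most $nM_s$ sets of size $t$ covers every $s$-set.

Fix $A$ and $X$. For each pair $(s,T)$ with $T\in\cT_s$, let $m_{s,T}$ be the function of Lemma~\ref{lem:quantile} for the set $T$ at level $\beta_s=\min\{1/2,\sqrt{\delta_t/\tau_s}\}$. Let $L_x$ be the minimum of $A_x$ and all $\gamma^tm_{s,T}(x,\cdot)$. Let $U_x$ be the maximum of $A_x$ and all $\tau_sm_{s,T}(x,\cdot)$. If $d(x,x')=s$, then $x$ and $x'$ agree outside some $T\in\cT_s$, and so $L_x\le e^{\eps's}U_{x'}$.

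By~\eqref{eq:q2}, each pair $(s,T)$ lowers $|L_x|$ by at most $\delta_t/\beta_s\le2\delta_t+\sqrt{\delta_t\tau_s}$. Since $(\tau_sm-A)_+\le\tau_sm\mathbf 1\{A<m\}$, \eqref{eq:q1} and~\eqref{eq:q3} show that it raises $\EE|U_X|$ by at most $2\tau_s\beta_s\le2\sqrt{\delta_t\tau_s}$. Lemma~\ref{lem:enclose} and~\eqref{eq:group} now give
\[
\Delta_n(\eps,\delta;\eps')\le O_\eps(n)\sum_{s=1}^nM_s\gamma^t\big(\delta+\sqrt\delta\,e^{-\eps's/2}\big).
\]

If $\kappa s>n$, then $t=n$, $M_s=1$, and $e^{\eps's}\ge\gamma^n$. The summand is then at most $\delta\gamma^n+\sqrt{\delta\gamma^n}$.

Otherwise $t=\lfloor\kappa s\rfloor$, so $(t+1)/\kappa-1\le s\le(t+1)/\kappa$. Hence $s$ is a mode of the binomial law with parameters $t$ and $1/\kappa$, and
\[
\binom ts\kappa^{-s}(1-1/\kappa)^{t-s}\ge\frac1{n+1}.
\]
Put $\zeta=\gamma(1-1/\kappa)\in(0,1]$, so that $\rho=\zeta^{\kappa-1}\gamma/\kappa$. As $t-s\ge(\kappa-1)s-1$,
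\[
\gamma^t\Big/\binom ts\le(n+1)(\gamma/\kappa)^s\zeta^{t-s}\le(n+1)\rho^s/\zeta.
\]
By the binomial theorem, $\Delta_n(\eps,\delta;\eps')$ is at most $O_{\eps,\eps'}(n^2)$ times
\[
\delta\gamma^n+\sqrt{\delta\gamma^n}+\delta(1+\rho)^n+\sqrt\delta\,(1+\rho e^{-\eps'/2})^n.
\]
For $\delta=e^{-rn}$ with $r$ above the stated maximum, all four terms decay exponentially.
\end{proof}

The mechanism of Proposition~\ref{prop:lower} violates pure privacy only by a bounded factor. For $\eps'>\eps$ we need a different construction.

\begin{proposition}\label{prop:lower2}
$R(\eps,\eps')\ge\max\{\eps,\log(1+\gamma\psi(c))\}$.
\end{proposition}
\begin{proof}
The bound $R\ge\eps$ is the standard packing argument~\cite{HT10,Vad17}. Choose $\delta$ with $\delta_n=\theta$, so that $\delta=\Theta_\eps(\gamma^{-n})$. For $x\in[N]^n$, let $g_x(z)=\delta(\gamma^\nu-1)/(\gamma-1)$ when $z$ occurs $\nu$ times in $x$. Then $E_\gamma(g_x\Vert g_{x'})\le\delta$ for neighbors, and $|g_x|\le\theta$ by~\eqref{eq:super}. Lemma~\ref{lem:norm} with $Z=1$ gives a mechanism that maps $(z,\dots,z)$ to $z$ with probability at least $\theta$. Under any $\eps'$-DP mechanism, these $N$ probabilities sum to at most $e^{n\eps'}$. Letting $N\to\infty$ gives $\Delta_n\ge\theta$.

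Write $\psi=\psi(c)$. If $(c-1)\gamma\psi\ge1$, then $1+\gamma\psi\le c\gamma\psi\le\gamma$ and we are done. Otherwise $\sigma\coloneqq\gamma\psi/(1+\gamma\psi)$ satisfies $c\sigma<1$.

\emph{Construction.} For large $n$, let
\begin{gather*}
s=\lfloor\sigma n\rfloor,\quad k=\lceil n^{1/3}\rceil,\quad h=\lceil cs\rceil+k,\\
t=h+k^2<n,\quad M=\Big\lfloor2^{-n/k}\binom ns\Big/\binom ts\Big\rfloor.
\end{gather*}
The number $M$ grows exponentially in $n$. Draw $s$-sets $S_1,\dots,S_M$ independently and uniformly. Some $t$-set contains $k$ of them with probability at most $\binom nt\big(M\binom ts/\binom ns\big)^k<1$. We may therefore fix a list such that
\begin{equation}\label{eq:sparse}
\text{no set of size at most $t$ contains $k$ of the $S_a$.}
\end{equation}

Use this list with $N=\lfloor\gamma^h\rfloor$. Say that positions $j,j'$ \emph{conflict through $a$} in $x$ if $j,j'\in S_a$ and $x_{j,a}\ne x_{j',a}$. Let $\omega_x(a,z)$ be the largest size of a conflict-free set of positions that contains some $j\in S_a$ with $x_{j,a}=z$, or $-\infty$ if there is no such $j$. For $(a,z)\in[M]\times[N]$, set
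\[
g_x(a,z)=M^{-1}\gamma^{\max\{\omega_x(a,z)-n,\,-h\}}.
\]
We have $\omega_x(a,z)-n\le\nu_x(a,z)-s$, and $\gamma^\nu\le(\gamma^\nu-1)/\theta$ for $\nu\ge1$. So~\eqref{eq:super} gives $|g_x|\le1+1/\theta\le2/\theta$. Let $A$ be the mechanism of Lemma~\ref{lem:norm} with $Z=2/\theta^2$ and a new symbol $y_0$.

\emph{Privacy.} Let $x,x'$ differ only in record $i$, and suppose that $g_x(a,z)>\gamma g_{x'}(a,z)$. Let $C$ attain $\omega_x(a,z)$. Then $C$ is a maximal conflict-free set in $x$, and $|C^c|<h$. The set $C\setminus\{i\}$ is conflict-free in $x'$. If it met $S_a$, we would have $\omega_{x'}(a,z)\ge|C|-1$, contrary to assumption. Therefore
\begin{equation}\label{eq:last}
C\cap S_a=\{i\},\quad z=x_{i,a},\quad g_x(a,z)\le\gamma^{1-s}/M.
\end{equation}

We count the possible $a$ by the fingerprint method of Kleitman and Winston~\cite{KW82}. All conflicts below are in $x$. For $F\subseteq[n]$, let $V(F)$ be the set of positions that conflict with no member of $F$. Let $W(F)$ consist of the positions in $V(F)$ that conflict with fewer than $k/2$ positions of $V(F)$. Start from $F=\emptyset$, and while $C\not\subseteq W(F)$, add a member of $C\setminus W(F)$ to $F$. We always have $C\subseteq V(F)$, so each step removes at least $k/2$ positions from $V(F)$. We end with $|F|\le2n/k$ and $C\subseteq W\coloneqq W(F)$. Thus at most $(n+1)^{2n/k}$ sets $W$ can occur, and each has $|W^c|<h$.

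Call an index $a'$ \emph{split} if two positions of $W$ conflict through $a'$. Every position of $S_{a'}\cap W$ then conflicts with one of these two, so $|S_{a'}\cap W|<k$. The sets of any $k$ split indices would have a union of size less than $h+k^2=t$. By~\eqref{eq:sparse}, fewer than $k$ indices are split.

Since $C$ is maximal, every position of $W\setminus C$ conflicts with a position of $C$, and so lies in $S_{a'}$ for a split $a'$. By~\eqref{eq:last},
\[
S_a\subseteq\{i\}\cup W^c\cup\bigcup_{a'\text{ split}}S_{a'}.
\]
For fixed $x$ and $i$, the right side depends only on $W$ and has size at most $t$. By~\eqref{eq:sparse}, each $W$ accounts for fewer than $k$ indices $a$. Hence $A$ is $(\eps,\delta)$-DP with
\[
\delta=k(n+1)^{2n/k}\gamma^{1-s}/M=(1+\gamma\psi)^{-n}e^{o(n)}.
\]
The last step uses Stirling's formula, which gives $\binom ts=\psi^{-s}e^{o(n)}$ and $\binom ns(\gamma\psi)^s=(1+\gamma\psi)^ne^{o(n)}$.

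\emph{Distance.} A codeword has no conflicts, so $A_{x(b)}$ gives probability $1/Z=\theta^2/2$ to the event $G_b=\{(a,b_a):a\in[M]\}$. Let $B$ be $\eps'$-DP and let $b$ be uniform. Let $b^{(a)}$ be $b$ with its $a$th label redrawn, so that $b^{(a)}$ is uniform and independent of $b_a$. By~\eqref{eq:code},
\begin{align*}
\EE B_{x(b)}(G_b)&\le e^{\eps's}\sum_a\EE B_{x(b^{(a)})}(a,b_a)\\
&=\frac{e^{\eps's}}N\sum_{a,z}\EE B_{x(b)}(a,z)\le\frac{\gamma^{cs}}N.
\end{align*}
This tends to zero because $h\ge cs+k$. The distance from $A$ to every such $B$ is therefore at least $\theta^2/2-o(1)$.
\end{proof}

\begin{theorem}[Required Decay Rate]\label{thm:rate}
For all $\eps'>\eps>0$,
\[
\frac{0.3\,\eps}{\min\{1,\eps'\}}\le R(\eps,\eps')\le\frac{3\,\eps}{\min\{1,\eps'\}}.
\]
Moreover, $R(\eps,\eps')=\eps$ whenever $\eps'\ge\eps^\star$, while
\[
\lim_{\eps'\downarrow\eps}R(\eps,\eps')\ge\log(1+e^\eps)>\eps.
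\]
\end{theorem}
\begin{proof}
By concavity of the logarithm,
\[
\log(1+\gamma\psi(c))\ge c^{-1}\log(1+1/e)\ge0.3/c.
\]
Also $\psi(c)\to1$ as $c\downarrow1$. Both lower bounds now follow from Proposition~\ref{prop:lower2}.

In Proposition~\ref{prop:upper2}, we have $\rho\le\gamma/\kappa$ and $\rho e^{-\eps'/2}\le\sqrt\gamma/\kappa$. So $R\le\eps+2/\kappa$. Each of $\eps$ and $1/\kappa=\max\{1/c,\theta\}$ is at most $\eps/\min\{1,\eps'\}$, which gives the upper bound.

Finally, let $\eps'\ge\eps^\star$. Since
\[
\frac\eps\theta-\eps=\frac\eps{e^\eps-1}\le e^{-\eps/2}\le2\log(1+e^{-\eps/2})=\eps^\star-\eps,
\]
we have $\kappa=1/\theta$ and $\rho=\gamma-1$. Then
\[
1+\rho e^{-\eps'/2}\le1+\frac{\gamma-1}{1+\sqrt\gamma}=\sqrt\gamma,
\]
and Proposition~\ref{prop:upper2} gives $R\le\eps$.
\end{proof}

\begin{remark}
The number $\eps^\star$ appears at both ends of the trade-off. Keeping the parameter $\eps$ requires the decay rate $\eps^\star$. Accepting the parameter $\eps^\star$, which is less than $\eps+\log4$, requires only the rate $\eps$. In between, a fixed multiple $\eps'=c\eps$ still requires $\delta\le e^{-\Omega(n/c)}$, however small $\eps$ is.
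\end{remark}

\section{Conclusion}

We determined the worst-case distance from approximate to pure differential privacy with the same $\eps$, for all $n$ and $\delta$, up to factors depending only on $\eps$. The bounds need no floor on the output probabilities and no bound on the alphabets. For $\eps<\eps'<\eps^\star$, we found the rate $R(\eps,\eps')$ only up to a universal factor. Its exact value there remains open, as does its continuity at $\eps'=\eps$. Our extremal mechanisms use very large alphabets, so it would also be useful to know the distance when the alphabet sizes are prescribed.

\end{document}
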